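# ON EXTENSION OF CONTINUOUS QUASICONVEX FUNCTIONS AND COMPLEMENTED SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$, and let $\mu$ be the product Lebesgue measure on $[0,1]^\Gamma$, where $\Gamma$ has cardinality at least $\beth_\omega$. We prove that a reflexive subspace $Y$ of a Banach space $X$ is complemented if and only if every continuous quasiconvex function on $L_p(\mu;Y)$ has a continuous quasiconvex extension to $L_p(\mu;X)$. The same holds for convex functions. Consequently, for $X\neq\{0\}$, such extensions exist from all subspaces of $L_p(\mu;X)$ exactly when $p=2$ and $X$ is isomorphic to a Hilbert space. In particular, they need not exist in $L_p(\mu)$ itself when $p\ne2$.

We also construct a reflexive Banach function space of density $\aleph_1$ which can replace $L_p(\mu)$ in this characterization of complemented reflexive subspaces. No separable function space can do so.

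2020 *Mathematics Subject Classification.* Primary 26B25, 46B20; Secondary 46B26, 46C15, 46E40.

*Key words and phrases.* Quasiconvex function, extension, complemented subspace, Bochner space, Hilbert space.

## 1. Introduction

A real function on a vector space is *quasiconvex* when each of its sub-level sets is convex. De Bernardi and Veselý [7, Theorem 3.4] proved a Hahn–Banach theorem for these functions: in any normed space, a uniformly continuous quasiconvex function extends from a subspace to the whole space, with the same invertible modulus of continuity. They also showed that uniform convexity of a set allows uniformly continuous quasiconvex functions to be extended from it [7, Theorem 5.5]. This suggests a question. Can good geometry of the space, such as uniform convexity, replace uniform continuity of the function in the first theorem?

Let $Y$ be a closed subspace of a Banach space $X$. The couple $(X,Y)$ has the *QE-property* if every continuous quasiconvex function on $Y$ has a continuous quasiconvex extension to $X$. The *CE-property* is defined in the same way with convex functions, and the two are equivalent [6, Theorems 4.1 and 4.4]. They hold trivially if $Y$ is complemented, but they are much weaker than complementation. Borwein, Montesinos and Vanderwerff [3] proved the CE-property whenever $X/Y$ is separable (see also [5, 14]). De Bernardi [4] proved it for all subspaces of arbitrarily large $c_0$-sums and $\ell_p$-sums ($1<p<\infty$) of separable spaces. On the negative side, the Banach space counterexamples collected in [6, Corollary 5.5] lie in nonreflexive spaces such as $\ell_\infty$.

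We show that the gap between extendability and complementation closes for spaces of vector-valued functions. Let $1<p<\infty$, and let $\mu$ be the product measure on $[0,1]^\Gamma$ with $|\Gamma|\ge\beth_\omega$. Our main result, Theorem 4.4, says that if $Y$ is complemented in its bidual (for instance, if it is reflexive), then
$$\big(L_p(\mu;X),L_p(\mu;Y)\big)\text{ has the QE-property}\iff Y\text{ is complemented in }X.$$
For arbitrary $Y$, the left-hand side implies that $Y$ is locally complemented in $X$.

Corollary 4.5 is a nonlinear counterpart of the Lindenstrauss–Tzafriri theorem [11]. For $X\ne\{0\}$, continuous quasiconvex functions extend from all subspaces of $L_p(\mu;X)$ if and only if $p=2$ and $X$ is isomorphic to a Hilbert space. So a geometric condition which passes from $X$ to $L_2(\mu;X)$ guarantees extendability only if it forces $X$ to be isomorphic to a Hilbert space. Also, for $p\neq2$, the theorem of [4] does not carry over from $\ell_p(\Gamma)$ to $L_p(\mu)$.

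Section 2 contains a criterion for non-extendability and a finite description of the failure of local complementation. Section 3 provides the main tool, Proposition 3.3. It shows that every orthogonal projection on $\mathbb R^{2^d}$ is, up to a small error, the restriction of a Walsh–Fourier projection to the span of disjointly supported functions. Section 4 proves the main result. In Section 5 we replace $L_p(\mu)$ by a specially constructed reflexive function space, and obtain the same equivalence at the smallest possible density, $\aleph_1$ (Theorem 5.2). All results are theorems of ZFC.

## 2. Preliminaries

### 2.1. Notation

Banach spaces are real, subspaces of Banach spaces are closed, and convex or quasiconvex functions take only finite values. Throughout, $Y$ is a subspace of a Banach space $X$. We write $D_m\nearrow X$ if the sets $D_m$ increase and cover $X$, and $[F\le\alpha]$ for a sub-level set of $F$.

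The Euclidean norm is denoted by $|\cdot|$. A real $N\times N$ matrix $P$ acts on $N$-tuples of vectors by $(Pz)_j=\sum_kP_{jk}z_k$. Unless another measure is specified, a finite set carries the uniform probability, and $\mathbb E$ denotes the average. The exponent conjugate to $p$ is $p'$. Recall that $\beth_0=\aleph_0$, $\beth_{n+1}=2^{\beth_n}$ and $\beth_\omega=\sup_n\beth_n$.

### 2.2. Obstructions to extension

The following criterion is modelled on the characterizations of the CE-property by nets of functionals [3] and by increasing sequences of convex sets [14, Theorem 4.3].

**Definition 2.1.** Let $\varepsilon>0$. An *$\varepsilon$-obstruction* for $(X,Y)$ is a sequence $\{\rho_m\}$ of seminorms on $Y$ such that:

(O1) $\rho_m(y)\le\|y\|$ for all $m$, and $\lim_m\rho_m(y)=0$, for each $y\in Y$;

(O2) whenever $D_m\nearrow X$ are convex sets and $m_0\in\mathbb N$, there exist $m\ge m_0$, $x\in D_m$ and $y\in Y$ with $\|y-x\|\le\varepsilon$ and $\rho_m(y)\ge1$.

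Given the inequality in (O1), it suffices to check the limit on a dense subset of $Y$.

**Lemma 2.2.** *Suppose that $(X,Y)$ has an $\varepsilon$-obstruction for every $\varepsilon>0$. Then some continuous convex function on $Y$ has no lower semicontinuous quasiconvex extension to $X$.*

*Proof.* For $k\ge1$, let $\{\rho^k_m\}_m$ be a $4^{-k}$-obstruction. The seminorms $\bar\rho_m:=\sum_k2^{-k}\rho_m^k$ satisfy (O1). Define
$$f(y):=\sum_{m=1}^\infty m\max\{\bar\rho_m(y)-1,\,0\}\qquad(y\in Y).$$
All but finitely many terms vanish on any given ball of radius $1/2$. Hence $f$ is finite, continuous and convex.

Assume that $F$ is a lower semicontinuous quasiconvex extension of $f$. The sets $C_m:=[F\le m]$ are closed and convex, and $C_m\nearrow X$. By Baire's theorem, some $C_{m_0}$ contains both a closed ball $B(x_0;2r)$, $r>0$, and the point $-x_0$. So it contains $B(0;r)$.

Choose $k$ with $6\cdot2^{-k}\le r$, and put $t:=3\cdot2^k$. Apply (O2) to the sets $(2t)^{-1}C_m$. We get $m\ge m_0$, $x\in X$ and $y\in Y$ with
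$$2tx\in C_m,\qquad \|2t(y-x)\|\le r,\qquad \rho^k_m(y)\ge1 .$$
The point $ty$ is the midpoint of $2tx$ and $2t(y-x)$, so it lies in $C_m$. But $\bar\rho_m(ty)\ge3$, which gives $f(ty)\ge2m$, a contradiction. □

### 2.3. Locally complemented subspaces

The subspace $Y$ is *locally complemented* in $X$ if there is a bounded linear operator $T\colon Y^*\to X^*$ with $(Ty^*)|_Y=y^*$ for all $y^*\in Y^*$ (see [10]). If, in addition, $\Pi$ is a bounded projection of $Y^{**}$ onto $Y$, then $\Pi T^*|_X$ is a projection of $X$ onto $Y$. Thus local complementation and complementation coincide when $Y$ is complemented in its bidual.

The next lemma is a form of the standard trace duality argument.

**Lemma 2.3.** *Suppose that $Y$ is not locally complemented in $X$, and let $\varepsilon>0$. Then there exist $N=2^d\ge2$, an orthogonal projection $P$ on $\mathbb R^N$ with rational entries, and $\eta\in(Y^*)^N$, $v\in Y^N$, $\xi\in X^N$ such that*
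$$P\eta=\eta,\quad P(v-\xi)=0,\quad \max_j\|\eta_j\|\le1,\quad\max_j\|\xi_j\|\le\varepsilon,\quad \frac1N\sum_j\langle\eta_j,v_j\rangle\ge1. \tag{1}$$

*Proof.* Equip the algebraic tensor product $Y^*\otimes X$ with the projective norm. If the trace were bounded on the linear subspace $Y^*\otimes Y$ in this norm, the Hahn–Banach theorem would extend it to a bounded bilinear form on $Y^*\times X$. This form would define an operator $T$ as above.

Hence some $u\in Y^*\otimes Y$ has trace $2$ and norm less than $\varepsilon/4$ in $Y^*\otimes X$. Write $u=\sum_it_i\,a_i\otimes b_i$, a finite sum with $\|a_i\|\le1/2$, $\|b_i\|\le\varepsilon/2$, $t_i>0$ and $\sum_it_i<1$. Choose $N=2^d\geq 2$ with $\sum_i\lceil Nt_i\rceil\le N$. Split the $i$-th term into $\lceil Nt_i\rceil$ equal parts and add zero terms. This gives
$$u=\frac1N\sum_{j=1}^N\eta_j\otimes\xi_j,\qquad\|\eta_j\|\le1/2,\quad\|\xi_j\|\le\varepsilon/2 .$$

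Let $P$ be the orthogonal projection onto $V:=\{(\eta_j(y))_j:y\in Y\}$. Then $P\eta=\eta$. Since $u\in Y^*\otimes Y$, we have $\sum_j\eta_j(y)\xi_j\in Y$ for each $y\in Y$. The rows of $P$ belong to $V$, so $v:=P\xi$ belongs to $Y^N$. Clearly $P(v-\xi)=0$. By symmetry of $P$,
$$\sum_j\eta_j\otimes v_j=\sum_j(P\eta)_j\otimes\xi_j=Nu,$$
so that $\frac1N\sum_j\langle\eta_j,v_j\rangle=2$.

Finally, approximating a basis of $V$ by rational vectors gives rational orthogonal projections $P'$ arbitrarily close to $P$. Replace $P$, $\eta$, $\xi$ by $P'$, $P'\eta$, $\xi+P'(v-\xi)$, and keep $v$. Then (1) holds if $P'$ is close enough to $P$. □

## 3. Orthogonal projections and Fourier projections

Nothing is known about the projection $P$ in Lemma 2.3. In this section we replace it by a Fourier projection, at the cost of a constant independent of $N$.

A *Boolean group* is a finite vector space over the two-element field $\mathbb F_2$. The characters of $\mathbb F_2^d$ are the functions $x\mapsto(-1)^{a\cdot x}$, $a\in\mathbb F_2^d$. If $\Lambda$ is a set of characters of a Boolean group, $M_\Lambda$ denotes the operator which keeps the Fourier coefficients in $\Lambda$ and deletes the others. It acts on scalar and on vector-valued functions.

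Throughout this section, $A=\mathbb F_2^d$ and $N=2^d$, and we identify $\mathbb R^N$ with $\mathbb R^A$. For $a\in A$, define the orthogonal matrix $U_a$ by $(U_ag)_j=(-1)^{a\cdot j}g_j$.

### 3.1. Two actions of a Boolean group

We consider finite sets with two actions $*_1,*_2$ of $A$, which need not commute. The first lemma uses the familiar device of letting orthogonal matrices act on Gaussian space and approximating them by permutations. For related approximations of representations of free groups, see [12].

For $2\le r<\infty$, let $K_r$ be $1$ plus the $L_r$-norm of a standard real Gaussian variable.

**Lemma 3.1.** *Let $R$ be an orthogonal matrix on $\mathbb R^A$, $2\le r<\infty$, and $\delta>0$. There exist a set $S$ whose cardinality is a power of $2$, two free actions of $A$ on $S$, and maps $\gamma_1,\gamma_2\colon S\to\mathbb R^A$ such that, for $i=1,2$:*

*(a) $\gamma_i(a*_is)=U_a\gamma_i(s)$ for all $a\in A$ and $s\in S$;*

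*(b) $|\mathbb E_s\gamma_i(s)_j^2-1|\le\delta$ and $\mathbb E_s|\gamma_i(s)_j|^r\le K_r^r$ for all $j\in A$;*

*(c) $\mathbb E_s|\gamma_2(s)-R\gamma_1(s)|^r\le\delta^r$.*

*Proof.* Let $g^1,g^2,\dots$ be independent standard Gaussian vectors in $\mathbb R^A$. For $n$ a power of $2$, put
$$S:=A\times\{1,\dots,n\},\qquad a*_1(b,l):=(a+b,l),\qquad\gamma_1(b,l):=U_bg^l .$$
Let $\nu_n$ be the distribution of $\gamma_1$ on $S$. By the law of large numbers, almost surely $\nu_n$ converges weakly to the standard Gaussian measure, its $r$-th moment converges to that of the limit, and (b) holds for $i=1$ and all large $n$. Fix such a sample.

Then $\nu_n$ converges in the Wasserstein distance of order $r$ [15, Theorem 7.12]. Its image under $R$ has the same limit, so the distance between the two measures is at most $\delta$ for large $n$. Their couplings are described by doubly stochastic matrices on $S\times S$. By Birkhoff's theorem, an optimal coupling is given by a permutation $\tau$ of $S$, so that
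$$\mathbb E_s|\gamma_1(\tau s)-R\gamma_1(s)|^r\le\delta^r.$$
It remains to put $\gamma_2:=\gamma_1\circ\tau$ and $a*_2s:=\tau^{-1}(a*_1\tau s)$. □

The second lemma shows that, after passing to a finite cover, the orbits of both actions become affine subspaces of a single Boolean group.

**Lemma 3.2.** *Let $S$ be a nonempty finite set with two actions of $A$. There exist a finite set $T$ with two actions of $A$, a map $\pi\colon T\to S$, a Boolean group $W$, and an injection $\varphi\colon T\to W\setminus\{0\}$ such that:*

*(a) $\pi$ is equivariant for both actions, and all its fibres have the same cardinality, which is a power of $2$;*

*(b) the map $a\mapsto\varphi(a*_it)$ is affine for each $t\in T$ and $i=1,2$.*

*Proof.* Every map from $A$ to a Boolean group is a polynomial of degree at most $d$ in the coordinates. Say that $(T,\pi,\varphi)$ has *type* $(k_1,k_2)$ if (a) holds, $\varphi$ is an injection into a Boolean group, and all the maps $a\mapsto\varphi(a*_it)$ have degree at most $k_i$. Taking $T=S$ and any injection, we get type $(d,d)$.

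Suppose that we have type $(k_1,k_2)$ with $k_2\ge2$. Let $\mathcal O$ be the set of orbits of the second action. Choose a point $t_o$ in each $o\in\mathcal O$, and let $o(t)$ be the orbit of $t$. On $T':=T\times A^{\mathcal O}$, define
$$a*_1(t,y):=(a*_1t,\,y),\qquad a*_2(t,y):=(a*_2t,\ y+a\,e_{o(t)}),$$
where $a\,e_o$ has $o$-th coordinate $a$ and all other coordinates zero. These are actions, and $\pi'(t,y):=\pi(t)$ satisfies (a). Put
$$\varphi'(t,y):=\Big(\varphi(t)+\sum_{o\in\mathcal O}\varphi(y_o*_2t_o),\ y\Big).$$
This map is injective, and its degree along the first action is at most $k_1$.

To treat the second action, fix $(t,y)$, write $t=b*_2t_o$, and put $\psi(a):=\varphi(a*_2t_o)$. As a function of $a$, the first component of $\varphi'(a*_2(t,y))$ is
$$\psi(a+b)+\psi(a+y_o)+\text{constant}.$$
A translation changes a polynomial only by terms of lower degree, so the terms of degree $k_2$ cancel. The second component is affine in $a$. Thus we have type $(k_1,k_2-1)$.

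Repeating this step, and then exchanging the roles of the two actions, we reach type $(1,1)$. To avoid the value $0$, append to $\varphi$ a coordinate equal to $1$. □

### 3.2. A Fourier model of an orthogonal projection

**Proposition 3.3.** *Let $P$ be an orthogonal projection on $\mathbb R^A$, $2\le r<\infty$, and $\delta>0$. There exist a Boolean group $G$, a set $\Lambda$ of nontrivial characters of $G$, and functions $f_j\colon G\to\mathbb R$ ($j\in A$) with pairwise disjoint supports such that, for each $j$:*

*(a) $|N\,\mathbb Ef_j^2-1|\le\delta$ and $N\,\mathbb E|f_j|^r\le K_r^r$;*

*(b) $\big\|M_\Lambda f_j-\sum_kP_{kj}f_k\big\|_r\le\delta$.*

*Proof.* Apply Lemma 3.1 to the reflection $R:=2P-I$, and then apply Lemma 3.2. Write $\gamma_i$ also for $\gamma_i\circ\pi$. By Lemma 3.2(a), all the conclusions of Lemma 3.1 hold on $T$. Fix a basis of $W$, so that $W$ has a dot product.

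Let $O_i$ be the set of orbits of $*_i$ on $T$, and let $o_i(t)\in O_i$ be the orbit of $t$. Let $O$ be the disjoint union of $O_1$ and $O_2$. Since the actions are free, $O$ has $2|T|/N$ elements, which is a power of $2$. Give $O$ any structure of a Boolean group, and put $G:=O\times W$. Define
$$f_j(o,x):=\frac1N\sum_{t\in o}\gamma_i(t)_j\,(-1)^{\varphi(t)\cdot x}\qquad(o\in O_i,\ x\in W). \tag{2}$$

(a) Fix $o\in O_i$ and $t_0\in o$. We have $\varphi(a*_it_0)=\varphi(t_0)+La$ for a linear map $L\colon A\to W$. This map is injective, because $\varphi$ is injective and the action is free. So its transpose $L^{\mathsf T}\colon W\to A$ is onto. By Lemma 3.1(a),
$$f_j(o,x)=\gamma_i(t_0)_j\,(-1)^{\varphi(t_0)\cdot x}\cdot\frac1N\sum_{a\in A}(-1)^{a\cdot(j+L^{\mathsf T}x)}.$$
The last factor is $1$ if $L^{\mathsf T}x=j$, and $0$ otherwise. Hence the supports are disjoint. Moreover, $L^{\mathsf T}x=j$ has probability $1/N$, and $|\gamma_i(t)_j|$ is constant on $o$. Therefore
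$$N\,\mathbb E|f_j|^q=\tfrac12\big(\mathbb E_t|\gamma_1(t)_j|^q+\mathbb E_t|\gamma_2(t)_j|^q\big)\qquad(q=2,r),$$
and (a) follows from Lemma 3.1(b).

(b) Let $\Lambda$ consist of the characters
$$(o,x)\mapsto\chi(o)(-1)^{\varphi(t)\cdot x},$$
where $t\in T$ and $\chi$ is a character of $O$ with $\chi(o_1(t))=\chi(o_2(t))$. They are nontrivial since $\varphi(t)\ne0$.

As $\varphi$ is injective, $M_\Lambda$ acts on a function $\kappa(o)(-1)^{\varphi(t)\cdot x}$ by averaging $\kappa$ with its translate by $o_1(t)+o_2(t)$. This translation exchanges $o_1(t)$ and $o_2(t)$. In (2), the coefficient of $(-1)^{\varphi(t)\cdot x}$ equals $\gamma_i(t)_j/N$ at $o_i(t)$ for $i=1,2$, and vanishes elsewhere. Consequently, for $o\in O_i$,
$$\Big(M_\Lambda f_j-\sum_kP_{kj}f_k\Big)(o,x)=\frac1N\sum_{t\in o}\Big(\frac{\gamma_1(t)+\gamma_2(t)}2-P\gamma_i(t)\Big)_j(-1)^{\varphi(t)\cdot x}. \tag{3}$$
Put $\Delta:=\gamma_2-R\gamma_1$. Since $P=(I+R)/2$ and $R^2=I$,
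$$\frac{\gamma_1+\gamma_2}2-P\gamma_1=\frac\Delta2,\qquad\frac{\gamma_1+\gamma_2}2-P\gamma_2=-\frac{R\Delta}2 .$$
So the absolute value of (3) is at most the average of $|\Delta|$ over the orbit $o$. Jensen's inequality and Lemma 3.1(c) give (b). □

Because the supports are disjoint, the proposition can be used with coefficients in any Banach space.

**Corollary 3.4.** *Suppose that $Y$ is not locally complemented in $X$. Let $2\le r<\infty$ and $\varepsilon>0$. Then there exist a Boolean group $G$, a set $\Lambda$ of nontrivial characters, and functions $\tilde\eta\colon G\to Y^*$, $\tilde v\colon G\to Y$, $\tilde\xi\colon G\to X$ such that*
$$M_\Lambda\tilde\eta=\tilde\eta,\quad M_\Lambda(\tilde v-\tilde\xi)=0,\quad\|\tilde\eta\|_r\le1,\quad\|\tilde\xi\|_r\le\varepsilon,\quad\mathbb E\langle\tilde\eta,\tilde v\rangle\ge1 .$$

*Proof.* Write $K:=K_r$, and fix $P,\eta,v,\xi$ from Lemma 2.3 for $\varepsilon_0:=\varepsilon/(8K^2)$. Apply Proposition 3.3 with a small $\delta$. For an $N$-tuple $z$ in a Banach space, put $Jz:=\sum_jf_jz_j$. Then
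$$\|Jz\|_r\le K\max_j\|z_j\|,\qquad\|M_\Lambda Jz-JPz\|_r\le\delta\sum_j\|z_j\|. \tag{4}$$
Define
$$\eta':=M_\Lambda J\eta,\qquad v':=Jv,\qquad\xi':=J\xi+M_\Lambda J(v-\xi).$$
Then $M_\Lambda\eta'=\eta'$ and $M_\Lambda(v'-\xi')=0$. By (1) and (4), both $\|\eta'-J\eta\|_r$ and $\|\xi'-J\xi\|_r$ are $O(\delta)$, with constants depending only on the fixed data. Since $r\ge2$ and $\|v'\|_r$ is bounded independently of $\delta$,
$$\mathbb E\langle\eta',v'\rangle=\sum_j(\mathbb Ef_j^2)\langle\eta_j,v_j\rangle+O(\delta)\ge1-O(\delta).$$
For small $\delta$ we thus have $\|\eta'\|_r\le2K$, $\|\xi'\|_r\le2K\varepsilon_0$ and $\mathbb E\langle\eta',v'\rangle\ge1/2$. Take $\tilde\eta:=\eta'/(2K)$, $\tilde v:=4Kv'$ and $\tilde\xi:=4K\xi'$. □

## 4. Extension in Bochner spaces

**Convention.** *In this section $1<p<\infty$, $\Gamma$ is a set of cardinality at least $\beth_\omega$, and $\mu$ is the product of Lebesgue measures on $[0,1]^\Gamma$.*

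### 4.1. Functions of independent variables

We first turn the spectral conditions of Corollary 3.4 into conditions about single variables in a product space.

**Proposition 4.1.** *Suppose that $Y$ is not locally complemented in $X$, and let $\varepsilon>0$. Then there exist a finite probability space $(G,\nu)$, an integer $n\geq1$, and functions $\eta\colon G^n\to Y^*$, $v\colon G^n\to Y$, $h_1,\dots,h_n\colon G^n\to X$ such that, with respect to $\nu^n$:*

*(a) the integral of $\eta$ in any one variable, the others being fixed, is zero;*

*(b) $\|\eta\|_{p'}\le1$ and $\int\langle\eta,v\rangle\ge1$;*

*(c) $h_i$ does not depend on the $i$-th variable, and $\|v-\sum_ih_i\|_p\le\varepsilon$.*

*Proof.* Apply Corollary 3.4 with $r=\max\{p,p'\}$ and with $\varepsilon/8$ in place of $\varepsilon$. Since $\tilde\eta\neq0$, the group $G$ is nontrivial. Let $\Lambda'$ be the set of nontrivial characters outside $\Lambda$, and put $\theta:=1/|G|$. Let $\nu$ be the probability on $G$ with density $1+\theta\sum_{\chi\in\Lambda'}\chi$. Then
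$$\int\chi\,d\nu=0\quad(\chi\in\Lambda),\qquad\int\chi\,d\nu=\theta\quad(\chi\in\Lambda').$$
Define $\sigma_n(x_1,\dots,x_n):=x_1+\dots+x_n$, so that $\chi\circ\sigma_n=\prod_i\chi(x_i)$ for each character $\chi$. Since $M_\Lambda\tilde\eta=\tilde\eta$, the function $\tilde\eta\circ\sigma_n$ satisfies (a). The distribution of $\sigma_n$ tends to the uniform distribution, since its nontrivial Fourier coefficients are $0$ or $\theta^n$.

Call a function on $G^n$ *degenerate* if it is a sum of functions each of which omits some variable. For $\chi\in\Lambda'$, the function $t\mapsto\int|\chi-t|^p\,d\nu$ has value $1$ and derivative $-p\theta$ at $0$. So there is $t>0$ with $\beta:=\|\chi-t\|_{L_p(\nu)}<1$. The product $\prod_i(\chi(x_i)-t)$ has norm $\beta^n$, and it differs from $\chi\circ\sigma_n$ by a degenerate function. Constants are degenerate too.

The Fourier expansion of $\tilde v-\tilde\xi$ involves only $\Lambda'$ and the trivial character. Therefore the $L_p$-distance of $(\tilde v-\tilde\xi)\circ\sigma_n$ from the degenerate $X$-valued functions tends to $0$. For large $n$ there is thus a degenerate $h$ such that
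$$\|\tilde v\circ\sigma_n-h\|_p\le\varepsilon/4,\qquad\|\tilde\eta\circ\sigma_n\|_{p'}\le2,\qquad\int\langle\tilde\eta\circ\sigma_n,\tilde v\circ\sigma_n\rangle\ge1/2 .$$
Put $\eta:=\frac12\tilde\eta\circ\sigma_n$ and $v:=4\,\tilde v\circ\sigma_n$, and write $4h=\sum_ih_i$. □

The size of $\Gamma$ is needed only for the next lemma, which is a relative of Kuratowski's free set theorem. Combinatorics of this kind, at the cardinal $\aleph_\omega$, was used by Enflo and Rosenthal [9] for unconditional bases in $L_p$-spaces, and in [2] for uncomplemented copies of $c_0(I)$.

**Lemma 4.2.** *Put $I_1:=\mathbb N$ and $I_{n+1}:=\mathbb N^{I_1\times\dots\times I_n}$. For each $n$ there is $c_n\colon I_1\times\dots\times I_n\to\mathbb N$ with the following property. If $m_1,\dots,m_n\colon I_1\times\dots\times I_n\to\mathbb N$ and $m_i$ does not depend on the $i$-th coordinate, then $c_n(a)\ge\max_im_i(a)$ for some $a$.*

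*Proof.* Take $c_1(a):=a$, and $c_{n+1}(a,g):=g(a)$ for $a\in I_1\times\dots\times I_n$ and $g\in I_{n+1}$. The case $n=1$ is clear, because $m_1$ is constant.

Let $m_1,\dots,m_{n+1}$ be given. Since $m_{n+1}$ is a function of $a$ alone, $g:=\max\{c_n,m_{n+1}\}$ belongs to $I_{n+1}$. By induction, there is $a$ with $c_n(a)\ge m_i(a,g)$ for all $i\le n$. The point $(a,g)$ is as required. □

### 4.2. Extension of quasiconvex functions from $L_p(\mu;Y)$

**Proposition 4.3.** *If $Y$ is not locally complemented in $X$, then $(L_p(\mu;X),L_p(\mu;Y))$ has an $\varepsilon$-obstruction for every $\varepsilon>0$.*

*Proof.* Take $G,\nu,n,\eta,v,h_i$ from Proposition 4.1. Since $|I_i|=\beth_{i-1}$, we may regard $I_1,\dots,I_n$ as disjoint subsets of $\Gamma$. For $\alpha\in\Gamma$, let $Z_\alpha\colon[0,1]^\Gamma\to G$ be a function of the coordinate $\alpha$ with distribution $\nu$. For $a\in I_1\times\dots\times I_n$, the map $Z_a:=(Z_{a_1},\dots,Z_{a_n})$ has distribution $\nu^n$. Define
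$$\rho_m(y):=\sup\Big\{\Big|\int\langle\eta\circ Z_a,\,y\rangle\,d\mu\Big|:\ c_n(a)\ge m\Big\}\qquad(y\in L_p(\mu;Y)).$$

By Hölder's inequality, $\rho_m(y)\le\|y\|_p$. Suppose that $y$ depends only on a finite set $B$ of coordinates. By Proposition 4.1(a), the integral above vanishes unless every $a_i$ belongs to $B$. There are only finitely many such $a$, so $\rho_m(y)=0$ for large $m$. These functions $y$ are dense, and (O1) follows.

Now let $D_m\nearrow L_p(\mu;X)$ be convex sets, and let $m_0\in\mathbb N$. Put
$$m_i(a):=\min\{m\ge m_0:\ n\,h_i\circ Z_a\in D_m\}.$$
This number does not depend on $a_i$. By Lemma 4.2, there is $a$ such that $m:=c_n(a)\ge\max_im_i(a)\geq m_0$. By convexity, $x:=\sum_ih_i\circ Z_a$ belongs to $D_m$. For $y:=v\circ Z_a$, Proposition 4.1 gives $\|y-x\|_p\le\varepsilon$ and $\rho_m(y)\ge1$. This proves (O2). □

We can now state the main result.

**Theorem 4.4.** *Let $Y$ be a subspace of a Banach space $X$, let $1<p<\infty$, and let $\mu$ be the product measure on $[0,1]^\Gamma$ with $|\Gamma|\ge\beth_\omega$. Consider the following assertions.*

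*(i) $Y$ is complemented in $X$.*

*(ii) $(L_p(\mu;X),L_p(\mu;Y))$ has the QE-property.*

*(iii) $(L_p(\mu;X),L_p(\mu;Y))$ has the CE-property.*

*(iv) Every continuous convex function on $L_p(\mu;Y)$ has a lower semicontinuous quasiconvex extension to $L_p(\mu;X)$.*

*(v) $Y$ is locally complemented in $X$.*

*Then (i) implies (ii) and (iii), each of these implies (iv), and (iv) implies (v). If $Y$ is complemented in its bidual, in particular if $Y$ is reflexive, then all five assertions are equivalent.*

*Proof.* A projection of $X$ onto $Y$, applied pointwise, is a projection of $L_p(\mu;X)$ onto $L_p(\mu;Y)$. Composition with it gives the extensions in (ii) and (iii). Each of these obviously implies (iv). If (v) fails, then (iv) fails by Proposition 4.3 and Lemma 2.2. When $Y$ is complemented in its bidual, (v) implies (i) by Subsection 2.3. □

For the next corollary we use the Lindenstrauss–Tzafriri theorem in the following form ([11]; see also [1, Section 12.4]): *if all finite-dimensional subspaces of a Banach space are ranges of uniformly bounded projections, then the space is isomorphic to a Hilbert space.*

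**Corollary 4.5.** *Let $X\ne\{0\}$ be a Banach space, and let $p$ and $\mu$ be as in Theorem 4.4. The following assertions are equivalent.*

*(i) $(L_p(\mu;X),V)$ has the QE-property for every subspace $V$ of $L_p(\mu;X)$.*

*(ii) $(L_p(\mu;X),V)$ has the CE-property for every such $V$.*

*(iii) $p=2$ and $X$ is isomorphic to a Hilbert space.*

*In particular, for $p\ne2$, some continuous convex function on a subspace of $L_p(\mu)$ has no continuous quasiconvex extension to $L_p(\mu)$.*

*Proof.* Put $Z:=L_p(\mu;X)$. If (iii) holds, then all subspaces of $Z$ are complemented, and (i) and (ii) follow.

Suppose that (iii) fails. Since $Z$ contains copies of $X$ and $\ell_p$, it is not isomorphic to a Hilbert space. So there are finite-dimensional subspaces $F_k\subset Z$ such that every projection of $Z$ onto $F_k$ has norm at least $k$. Then $Y_0:=(\bigoplus_kF_k)_p$ is a reflexive, uncomplemented subspace of $X_0:=\ell_p(Z)$. Hence assertion (iv) of Theorem 4.4 fails for $Y_0\subset X_0$.

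By Fubini's theorem and a change of density, $L_p(\mu;X_0)$ is isometric to the $X$-valued $L_p$-space over $[0,1]^\Gamma\times\mathbb N\times[0,1]^\Gamma$, where $k\in\mathbb N$ has mass $2^{-k}$. This probability space is isomorphic to $[0,1]^\Gamma$ modulo null sets. Thus $L_p(\mu;X_0)$ is isometric to $Z$. So some continuous convex function on a subspace of $Z$ has no continuous quasiconvex extension, and both (i) and (ii) fail. The last assertion is the case $X=\mathbb R$. □

**Remark 4.6.** (a) The measure $\mu$ cannot be replaced by a counting measure of any size. Indeed, for separable $X$, the couple $(\ell_p(\Gamma;X),V)$ has the CE-property for every subspace $V$, by [4].

(b) For general $Y$, assertion (v) of Theorem 4.4 does not imply (ii). The subspace $c_0$ is locally complemented in $\ell_\infty$, but some continuous quasiconvex $f$ on $c_0$ has no continuous quasiconvex extension to $\ell_\infty$ [6, Corollary 5.5]. Restricting to constant functions shows that $y\mapsto f(\int y\,d\mu)$ has no such extension from $L_p(\mu;c_0)$ to $L_p(\mu;\ell_\infty)$.

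(c) Theorem 4.4 is false for countable $\Gamma$, by [3]. We do not know the least cardinality of $\Gamma$ for which it holds.

## 5. A function space of density $\aleph_1$

For a Banach function space $E$, let $E(X)$ be the space of strongly measurable $X$-valued functions $x$ such that $\|x(\cdot)\|_X\in E$, with the natural norm. If $E$ and $X$ are separable, then so is $E(X)$, and $(E(X),E(Y))$ has the CE-property for every $Y$ by [3]. So a separable $E$ cannot detect complementation. We show that density $\aleph_1$ is enough. The proof is independent of Section 3.

### 5.1. Construction of the space

By a theorem of Todorčević [13], there is a colouring $c\colon[\omega_1]^2\to\mathbb N$ which takes every value on the pairs of every uncountable subset of $\omega_1$. Call a set with at least two elements *$m$-homogeneous* if all its pairs have colour $m$.

**Fact 5.1.** *For each $m$, every uncountable subset of $\omega_1$ contains an infinite $m$-homogeneous set. If $l\ne m$, then an $l$-homogeneous set and an $m$-homogeneous set have at most one common point.*

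The second statement is obvious. The first follows from the Dushnik–Miller theorem [8]: a graph on $\aleph_1$ vertices with no uncountable independent set contains an infinite complete subgraph.

Fix an orthogonal projection $P$ on some $\mathbb R^N$ with rational entries, and an integer $k\ge2$. Put $Q:=I-P$. Let $\lambda$ be the product probability whose coordinates are the following independent, uniformly distributed variables, for $m\in\mathbb N$ and $\alpha<\omega_1$:
$$j_m\in\{1,\dots,N\},\qquad s_m\in\{\pm1\},\qquad z_\alpha\in\{\pm1\}^N,\qquad\tau_{\alpha,m}\in\{\pm1\}.$$
For an $m$-homogeneous set $a$ with $k$ elements, let $\lambda_a$ be the measure with density
$$w_a:=\prod_{\alpha\in a}(1+\tau_{\alpha,m})\Big(1+\frac{s_m}N(Qz_\alpha)_{j_m}\Big)$$
with respect to $\lambda$. Since $|(Qz_\alpha)_j|\le\sqrt N$, we have $0\le w_a\le4^k$, and $\lambda_a$ is a probability.

Let $\mathcal F$ be the $\sigma$-algebra generated by all the $j_l$ and $s_l$, $l\in\mathbb N$. The measures $\lambda_a$ and $\lambda$ agree on $\mathcal F$. Under $\lambda_a$, the remaining coordinates are conditionally independent given $\mathcal F$. They stay uniformly distributed, except for $z_\alpha$ and $\tau_{\alpha,m}$ with $\alpha\in a$, for which
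$$\tau_{\alpha,m}=1\ \text{ almost surely},\qquad\mathbb E_{\lambda_a}\big(z_\alpha(i)\mid\mathcal F\big)=\frac{s_m}NQ_{j_m,i}. \tag{5}$$

Let $E_{P,k}$ be $L_2(\lambda)$ with the equivalent lattice norm
$$\|h\|_{P,k}:=\max\Big\{\|h\|_{L_2(\lambda)},\ \sup_a\|h\|_{L_2(\lambda_a)}\Big\},$$
where $a$ runs over the $k$-element homogeneous sets of all colours. Finally, let $E$ be the $\ell_2$-sum of the countably many spaces $E_{P,k}$. It is a reflexive Banach function space of density $\aleph_1$.

### 5.2. Extension of quasiconvex functions from $E(Y)$

**Theorem 5.2.** *For the space $E$ just constructed, and for every subspace $Y$ of a Banach space $X$, the conclusions of Theorem 4.4 hold with $E(X)$ and $E(Y)$ in place of $L_p(\mu;X)$ and $L_p(\mu;Y)$. In particular, a reflexive subspace $Y$ is complemented in $X$ if and only if $(E(X),E(Y))$ has the QE-property.*

*Proof.* Only (iv)$\Rightarrow$(v) needs a new argument. Suppose that $Y$ is not locally complemented, let $\varepsilon>0$, and take $P,\eta,v,\xi$ from Lemma 2.3. We shall find a $2\varepsilon$-obstruction for $(E_{P,k}(X),E_{P,k}(Y))$ when $k$ is large. Composed with the projection onto this summand, it is a $2\varepsilon$-obstruction for $(E(X),E(Y))$, so Lemma 2.2 applies.

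Put $\zeta:=v-\xi$. By (1), $Q\zeta=\zeta$ and $Q\eta=0$. For $\alpha<\omega_1$ and for a $k$-element $m$-homogeneous set $a$, define
$$x_\alpha:=N\sum_{i=1}^Nz_\alpha(i)\zeta_i,\qquad x_a:=\frac1k\sum_{\alpha\in a}x_\alpha,\qquad y_a:=\frac1k\sum_{\alpha\in a}\tau_{\alpha,m}\,s_mv_{j_m}.$$
The function $y_a$ takes values in $Y$.

We claim that, for large $k$,
$$\|y_a-x_a\|_{E_{P,k}(X)}\le2\varepsilon\quad\text{for all }a. \tag{6}$$
Under $\lambda$, the conditional mean of $y_a-x_a$ given $\mathcal F$ is zero. Let $b$ be a $k$-element $l$-homogeneous set. By (5), the conditional mean under $\lambda_b$ is
$$\frac{|a\cap b|}k\,s_m\xi_{j_m}\quad\text{if }l=m,\qquad\qquad-\frac{|a\cap b|}k\,s_l\zeta_{j_l}\quad\text{if }l\ne m.$$
Its norm is at most $\varepsilon$ in the first case. In the second case it is at most $\max_j\|\zeta_j\|/k$, by Fact 5.1.

Under each of these measures, $y_a-x_a$ is an average of $k$ conditionally independent variables. They take values in a bounded subset of a finite-dimensional space, which depends only on the data in (1). So the $L_2$-distance of $y_a-x_a$ from its conditional mean is at most $C/\sqrt k$, with $C$ independent of $k$, $a$ and $b$. This proves (6). Fix such a $k$.

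For $y\in E_{P,k}(Y)$ and a $k$-element $m$-homogeneous set $a$, put
$$\ell_a(y):=\int\langle s_m\eta_{j_m},\,y\rangle\,d\lambda_a .$$
Let $\rho_m(y)$ be the supremum of $|\ell_a(y)|$ over all such $a$. By (1) and (5), $\rho_m(y)\le\|y\|$ and $\ell_a(y_a)\ge1$.

Suppose that $y$ depends on finitely many coordinates. For large $m$, it does not depend on $j_m$, $s_m$ or any $\tau_{\alpha,m}$, and no two indices of the variables $z_\alpha$ on which it depends have colour $m$. So each $m$-homogeneous $a$ has an element $\alpha$ such that $y$ does not depend on $z_\beta$ for $\beta\in a\setminus\{\alpha\}$. Integrating out the other factors of $w_a$, and then $s_m$ and $j_m$, we get
$$\ell_a(y)=\frac1{N^2}\int\Big\langle\sum_j(Qz_\alpha)_j\eta_j,\ y\Big\rangle\,d\lambda=0,$$
because $Q$ is symmetric and $Q\eta=0$. Thus $\rho_m(y)=0$ for large $m$, and (O1) follows by density.

Finally, let $D_m\nearrow E_{P,k}(X)$ be convex sets, and let $m_0\in\mathbb N$. For some $m\ge m_0$, the set $\{\alpha:x_\alpha\in D_m\}$ is uncountable. By Fact 5.1, it contains a $k$-element $m$-homogeneous set $a$. Then $x_a\in D_m$ by convexity, $\|y_a-x_a\|\le2\varepsilon$ by (6), and $\rho_m(y_a)\ge1$. This proves (O2). □
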